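# Bounding Sample Size by Counting First Agreements

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Shawe-Taylor, Anthony and Biggs on the probability that a hypothesis consistent with a random sample has large error. The probabilistic part of the proof is a single application of linearity of expectation. It needs no tail inequality, no averaging over permutations and no tuning of parameters. It also gives a stronger result: the bound $|H|e^{-\epsilon m}$ for a finite set $H$ of hypotheses remains true in general when $|H|$ is replaced by the growth function at $3m$.

Keywords: Probably Approximately Correct (PAC) learning, Vapnik-Chervonenkis dimension, growth function, $\epsilon$-net, sample size.

## 1 Introduction

In Valiant's model of learning [Vali], a sample is misleading if some hypothesis fits it perfectly and yet has error greater than $\epsilon$. Bounds on sample size come from estimating the probability $q$ that $m$ random examples are misleading. For a finite set $H$ of hypotheses, a union bound gives $q\le |H|e^{-\epsilon m}$ [BEHW87]. For infinite $H$, the methods of Vapnik and Chervonenkis [VaCe], as developed in [HaWe] and [BEHW89], give $q\le 2\Pi_H(2m)2^{-\epsilon m/2}$, where $\Pi_H$ is the growth function. Shawe-Taylor, Anthony and Biggs [SAB, Theorem 3.3] recovered the exponent of the finite case. They proved that if $H$ has Vapnik-Chervonenkis dimension $d>1$ and $m\ge 4d/\epsilon$, then

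$$q<2\left(\frac{em}{d}\right)^{2d}\epsilon^d e^{-\epsilon m}e^{2\sqrt{2d}}. \tag{1}$$

These proofs have two stages. A binomial tail estimate shows that a poor hypothesis probably makes many mistakes on a second sample. A permutation argument then shows that all of its mistakes are unlikely to fall in that sample. To reach (1), the length of the second sample and the threshold for "many" are chosen to solve a pair of simultaneous equations. Komlós, Pach and Woeginger [KPW] use the same two stages with a long second sample, and Leboeuf, LeBlanc and Marchand [LLM] refine the method with exact hypergeometric tails. Csikós and Mustafa [CsMu] present a proof for finite set systems which replaces the two stages by an induction using Chernoff's bound, but its constants are too large to give (1).

This paper replaces both stages by one count. We draw $m$ rows of three points, and record where in each row a hypothesis first agrees with the target. At most $\Pi_H(3m)$ different records can appear, while the expected number that appear is at least $q(1+\epsilon+\epsilon^2)^m$. Hence

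$$q<\Pi_H(3m)\,e^{-\epsilon m},$$

and (1) follows from the usual bound on the growth function, which we also prove.

Several ingredients come from earlier work. Drawing extra points, and testing on them a hypothesis chosen from the original sample, goes back to [VaCe]. Arrays with one training example in each row are used by Catoni [Cato], Steinke and Zakynthinou [StZa], and Hellström and Durisi [HeDu], who bound exponential moments by using the symmetry within each row. Those arguments are the closest to ours that we know. Comparing the expected number of configurations in a sample with the largest possible number is familiar from Clarkson and Shor [ClSh]. What we believe to be new is the count of first agreements, and the bound it gives.

## 2 Definitions and Preliminary Results

Let $(X,\Sigma,\mu)$ be a probability space. We fix a measurable *target concept* $c:X\to\{+1,-1\}$ and a nonempty set $H$ of measurable *hypotheses* $h:X\to\{+1,-1\}$. The target need not belong to $H$. A hypothesis $h$ is *right* at $x$ if $h(x)=c(x)$, and *wrong* at $x$ otherwise. Its *error* is

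$$\mathrm{er}_\mu(h)=\mu\{x\in X \mid h(x)\ne c(x)\}.$$

No error exceeds 1, so we take $0<\epsilon<1$ throughout. Put $B_\epsilon=\{h\in H\mid \mathrm{er}_\mu(h)>\epsilon\}$. A sample $\mathbf{x}\in X^m$ is *misleading* if some $h\in B_\epsilon$ is right at all of its points, and we write

$$q=q(m,\epsilon)=\mu^m\{\mathbf{x}\in X^m\mid \mathbf{x}\text{ is misleading}\}.$$

As usual, events of the form "some $h\in B_\epsilon$ is right at these coordinates and wrong at those" are taken to be measurable. This is automatic for countable $H$. An assumption of the same kind is implicit in [SAB], and the need for one is discussed in [BEHW89].

**Definition 2.1 :** *The target $c$ is learnable in context $H$ if every finite sample has a hypothesis which is right at all of its points, and for all $\epsilon,\delta\in(0,1)$ there is an $m_0$ such that $q(m,\epsilon)<\delta$ whenever $m\ge m_0$.*

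We recall the finite case [BEHW87], for comparison only.

**Theorem 2.2 :** *If $H$ is finite, then $q\le |H|(1-\epsilon)^m<|H|e^{-\epsilon m}$.*

**Proof :** A fixed $h\in B_\epsilon$ is right at $m$ independent points with probability at most $(1-\epsilon)^m$. Sum over $h$. ∎

## 3 Vapnik-Chervonenkis Dimension

The *growth function* of $H$ is

$$\Pi_H(n)=\max_{\mathbf{x}\in X^n}\big|\{(h(x_1),\dots,h(x_n))\mid h\in H\}\big|,$$

and the *Vapnik-Chervonenkis dimension* $\mathrm{VCdim}(H)$ is the supremum of those $n$ with $\Pi_H(n)=2^n$. The following lemma is classical [VaCe], [Saue], [Shel]. To keep the paper self-contained we include the standard proof by way of Pajor's inequality [Pajo].

**Lemma 3.1 :** *If $\mathrm{VCdim}(H)=d$ and $1\le d\le n$, then $\Pi_H(n)\le(en/d)^d$.*

**Proof :** Say that $F\subseteq\{+1,-1\}^n$ *shatters* a set $S$ of coordinates if its members show all $2^{|S|}$ patterns on $S$. We claim, by induction on $|F|$, that a nonempty $F$ shatters at least $|F|$ sets. A single vector shatters the empty set. A larger $F$ splits into two nonempty parts according to the value of some coordinate $i$, and neither part shatters a set containing $i$. If one part shatters $S$, then so does $F$. If both do, then $F$ shatters $S\cup\{i\}$ as well. Adding the counts for the two parts proves the claim.

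The vectors produced by $H$ on $n$ points shatter no set of more than $d$ coordinates. Therefore

$$\Pi_H(n)\le\sum_{i=0}^d\binom ni\le\left(\frac nd\right)^d\left(1+\frac dn\right)^n\le\left(\frac{en}{d}\right)^d. \qquad ∎$$

We come to the main theorem, whose last assertion is the bound (1).

**Theorem 3.2 :** *Let $H$ have finite Vapnik-Chervonenkis dimension $d\ge1$. For any target $c$, any distribution $\mu$ and any $m\ge1$, the probability $q$ that some $h\in H$ with $\mathrm{er}_\mu(h)>\epsilon$ agrees with $c$ on $m$ independent examples satisfies*

$$q<\Pi_H(3m)\,e^{-\epsilon m}. \tag{2}$$

*In particular, if $m\ge 4d/\epsilon$, then*

$$q<\left(\frac{3em}{d}\right)^d e^{-\epsilon m}<2\left(\frac{em}{d}\right)^{2d}\epsilon^d e^{-\epsilon m}e^{2\sqrt{2d}}. \tag{3}$$

**Proof :** Draw $3m$ independent points from $\mu$, arranged in $m$ rows $(z_{i,0},z_{i,1},z_{i,2})$. Say that $h$ has *record* $\mathbf{a}\in\{0,1,2\}^m$ if, in each row $i$, it is right at $z_{i,a_i}$ and wrong at the $a_i$ points to the left of $z_{i,a_i}$. Say that $\mathbf{a}$ *appears* if it is the record of some $h\in B_\epsilon$. A hypothesis has at most one record, which is determined by its values at the $3m$ points. So at most $\Pi_H(3m)$ records appear.

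Now fix $\mathbf{a}$. The sample $(z_{1,a_1},\dots,z_{m,a_m})$ is misleading with probability $q$. For any misleading value of this sample, take one $h\in B_\epsilon$ which is right at all of its points. The $a_1+\dots+a_m$ points to the left are independent of the sample and of each other, so $h$ is wrong at all of them with probability at least $\epsilon^{a_1+\dots+a_m}$. In that case $\mathbf{a}$ appears. By Fubini's theorem, applied to the event that $\mathbf{a}$ appears,

$$\Pr(\mathbf{a}\text{ appears})\ge q\,\epsilon^{a_1+\dots+a_m}.$$

The sum of these probabilities is the expected number of records that appear, so

$$\Pi_H(3m)\ \ge\sum_{\mathbf{a}\in\{0,1,2\}^m}q\,\epsilon^{a_1+\dots+a_m}\ =\ q\,(1+\epsilon+\epsilon^2)^m.$$

Since $e^\epsilon\le1+\epsilon+(e-2)\epsilon^2<1+\epsilon+\epsilon^2$, this proves (2).

If $m\ge4d/\epsilon$, Lemma 3.1 gives the first inequality in (3). The second holds because $3<e\epsilon m/d$, and so $(3em/d)^d<(em/d)^{2d}\epsilon^d$. ∎

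The same count with rows of length $n$ gives

$$q\,(1+\epsilon+\dots+\epsilon^{n-1})^m\le\Pi_H(nm).$$

Three is the shortest length for which the bracket exceeds $e^\epsilon$. For finite $H$, letting $n\to\infty$ gives back Theorem 2.2.

**Corollary 3.3 :** *Suppose that $d=\mathrm{VCdim}(H)\ge1$ is finite and that every finite sample has a hypothesis which is right at all of its points. Then $c$ is learnable in context $H$, and for any $\alpha\in(0,1)$ we may take*

$$m_0=\frac{1}{\epsilon(1-\alpha)}\left[d\ln\frac{3}{\alpha\epsilon}+\ln\frac1\delta\right].$$

**Proof :** Let $m\ge m_0$, so that $m>d$. Apply (2), Lemma 3.1 and the inequality $eu\le e^u$ with $u=\alpha\epsilon m/d$:

$$q<\left(\frac{3}{\alpha\epsilon}\right)^d(eu)^d e^{-\epsilon m}\le\left(\frac{3}{\alpha\epsilon}\right)^d e^{-(1-\alpha)\epsilon m}\le\delta. \qquad ∎$$

The sample size obtained in [SAB, Corollary 3.4] is

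$$\frac{1}{\epsilon(1-\sqrt\epsilon)}\left[d\ln\frac{36}{\epsilon^2}+\ln\frac2\delta\right].$$

With $\alpha=\sqrt\epsilon$, Corollary 3.3 replaces $36/\epsilon^2$ by $3/\epsilon^{3/2}$ and $2/\delta$ by $1/\delta$, so that result follows too. With $\alpha=1/\ln(1/\epsilon)$, $\delta$ fixed and $\epsilon\to0$, it gives the size $(1+o(1))(d/\epsilon)\ln(1/\epsilon)$ of [KPW].
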